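# A SHORT DERIVATION OF THE LINEAR MINIMAX ESTIMATOR OF A CONSTRAINED BINOMIAL PROPORTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marchand and MacGibbon determined the linear minimax estimator of a binomial proportion under quadratic loss, for every sample size and every parameter interval $[a,b]\neq[0,1]$. We give a short, self-contained proof of their theorem, with one misprinted exponent corrected. A risk identity and an average over the two endpoints replace their minimization over five regions. The proof also shows that the linear minimax rule is unique, and that two of the four rules in the original statement never occur. Their linear minimax rules for information-normalized loss follow from a separate argument of a few lines.

*AMS subject classifications:* 62C20, 62F10, 62F30.

*Keywords and phrases:* Linear minimax estimation, binomial distribution, constrained parameter space, two-point prior, linear Bayes rule.

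## 1. INTRODUCTION

Known bounds on a parameter can lower the maximum risk attainable in estimating it, but the minimax estimator is then seldom available in closed form. Linear rules offer an explicit alternative. For a binomial proportion, such bounds arise, for instance, from the design of a randomized response survey (Warner [12]).

In the unconstrained binomial problem, the minimax rule for quadratic loss is linear and has constant risk (Hodges and Lehmann [7]). Marchand and MacGibbon [10, Theorem 3.5] found the linear minimax rule and risk for an arbitrary interval and sample size. This is the theorem that we prove again here. Sheen and Mei [11] later gave an elementary geometric treatment of a single observation on $[0,b]$, and Braess and Dette [2] studied the asymptotic minimax risk. Gamma-minimax estimation is a closely related subject. Lehn and Rummel [9] treated the binomial case, and classes of priors specified by their first two moments were studied by Jackson, O'Donovan, Zimmer and Deely [8], Eichenauer-Herrmann [5] and Boratyńska [1].

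To fix notation, let $X\sim Bi(n,\theta)$ with $n\ge1$ and $\theta\in[a,b]$. Throughout, $0\le a<b\le1$ and $[a,b]\ne[0,1]$. A linear rule is a rule $\delta_{\alpha,\beta}(x)=\beta+\alpha x/n$ with $\alpha,\beta$ real. Its risk under quadratic loss is

$$R(\theta,\delta_{\alpha,\beta})=\{\beta-(1-\alpha)\theta\}^2+\frac{\alpha^2}{n}\theta(1-\theta). \tag{1.1}$$

It is *linear minimax* if no linear rule has a smaller maximum risk on $[a,b]$. We write $r(\delta,G)$ for the average of $R(\theta,\delta)$ under a prior $G$.

The proof in [10] rests on four lemmas. After discarding some inadmissible rules, it divides the remaining pairs $(\alpha,\beta)$ into five regions, according to the shape of (1.1) and the location of its maximum. It then evaluates or bounds the infimum over each region and compares the results. The proof in [11] also proceeds region by region.

We avoid computing the maximum risk of a general linear rule. Instead, we write down a one-parameter family of rules having equal risks at $a$ and $b$, and observe that one of them is the best linear rule for a prior on $\{a,b\}$. The principles involved are classical. Proving minimaxity through a prior carried by the points of maximum risk is the method of [7]. The best linear rule for a given prior is the credibility, or linear Bayes, rule of Bühlmann [3] and Hartigan [6], and its dependence on only two moments of the prior is familiar from the Gamma-minimax work above. Passing to an equally hard subproblem is an idea used by Donoho, Liu and MacGibbon [4]. Our contribution is the short derivation obtained by combining these ideas, and no result from these papers is assumed.

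Section 2 contains the proofs, first for quadratic loss and then for normalized loss. Section 3 discusses them, and the Appendix in Section 4 reconciles our formulas with those printed in [10].

## 2. MINIMAX LINEAR RULES AND RISKS

### *2.1 Quadratic Loss*

Put

$$m=\frac{a+b}{2},\qquad h=\frac{b-a}{2},\qquad c=\frac12-m,\qquad k=\frac{a(1-a)+b(1-b)}{2}=\frac14-h^2-c^2 .$$

Note that $k>0$. The constants of [10] are $K_1=c^2/(nh)^2$ and $K_2=k/(nh^2)$, and the solution is expressed through

$$H(\gamma)=h^2\,\frac{K_1\gamma^4+K_2\gamma^2+1}{(1+\gamma)^2},\qquad I(\gamma)=K_1\gamma^4+2K_1\gamma^3+K_2\gamma-1 .$$

(The cubic term of $I$ appears as $2K_1\gamma^2$ in our copy of [10]. Section 4.1 shows that this is a misprint.) Since $I$ increases strictly from $-1$ to $\infty$ on $[0,\infty)$, it has a unique positive root $\gamma_r$.

For $\gamma>0$, define

$$d_\gamma(x)=\frac{\gamma x/n+\mu}{1+\gamma},\qquad\text{where } s=\frac{\gamma^2}{n}\ \text{ and }\ \mu=m+cs .$$

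In this notation, $H(\gamma)=(h^2+ks+c^2s^2)/(1+\gamma)^2$, and

$$h^2I(\gamma)=\gamma w-v,\qquad\text{where } v=h^2-c^2s^2\ \text{ and }\ w=\frac{k+2c^2s}{n}>0. \tag{2.1}$$

**LEMMA 2.1.** For all $\gamma>0$,

$$R(\theta,d_\gamma)=H(\gamma)-\frac{1-s}{(1+\gamma)^2}(\theta-a)(b-\theta).$$

In particular, the risk equals $H(\gamma)$ at $a$ and at $b$, and this is its maximum on $[a,b]$ when $\gamma\le\sqrt n$.

*Proof.* With $u=\theta-m$, we have $(\theta-a)(b-\theta)=h^2-u^2$ and

$$\theta(1-\theta)=\tfrac14-(u-c)^2=k+2cu+(h^2-u^2). \tag{2.2}$$

Hence, by (1.1),

$$(1+\gamma)^2R(\theta,d_\gamma)=(u-cs)^2+s\,\theta(1-\theta)=h^2+ks+c^2s^2-(1-s)(h^2-u^2).\qquad\square$$

**LEMMA 2.2.** Every linear rule other than $d_{\gamma_r}$ has risk greater than $H(\gamma_r)$ at $a$ or at $b$.

*Proof.* Take $\gamma=\gamma_r$. By (2.1), $v=\gamma w>0$. Thus $|cs|<h$, that is, $a<\mu<b$. Let $G$ be the prior on $\{a,b\}$ with mean $\mu$. Under $G$, we have $u^2=h^2$ and $E(u)=cs$. So $\theta$ has variance $v$, and (2.2) gives $E\{\theta(1-\theta)\}=nw$. Averaging (1.1), we obtain

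$$r(\delta_{\alpha,\beta},G)=\{\beta-(1-\alpha)\mu\}^2+(1-\alpha)^2v+\alpha^2w .$$

The unique minimizer is $\alpha=v/(v+w)=\gamma/(1+\gamma)$, $\beta=(1-\alpha)\mu$, which is the rule $d_\gamma$. By Lemma 2.1, the minimum is $H(\gamma)$. Every other linear rule therefore has a larger average risk on $\{a,b\}$. $\square$

**THEOREM 2.3.** Under quadratic loss, the unique linear minimax rule is $d_\gamma$ with $\gamma=\min\{\gamma_r,\sqrt n\}$, and the linear minimax risk is $H(\gamma)$. Moreover, with $D=(1-2a)(2b-1)$, we have $\gamma_r<\sqrt n$ if and only if $D<1/(\sqrt n+1)$.

*Proof.* At $\gamma=\sqrt n$, we have $s=1$, $v=h^2-c^2=D/4$ and $nw=(1-D)/4$. Hence (2.1) gives

$$4h^2\sqrt n\,I(\sqrt n)=1-(\sqrt n+1)D, \tag{2.3}$$

which proves the last assertion.

If $\gamma_r\le\sqrt n$, the first assertion is immediate from the two lemmas.

If $\gamma_r>\sqrt n$, then $D>1/(\sqrt n+1)$ by (2.3), and so $a<1/2<b$. Choose $a'\in(a,1/2)$ with $(1-2a')(2b-1)=1/(\sqrt n+1)$. By (2.3), the root belonging to $[a',b]$ is $\sqrt n$. The preceding case then shows that the unique linear minimax rule on $[a',b]$ is

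$$d_{\sqrt n}(x)=\frac{x/\sqrt n+1/2}{\sqrt n+1}.$$

This rule does not depend on the interval, and by Lemma 2.1 it has constant risk $H(\sqrt n)=1/\{4(\sqrt n+1)^2\}$. Enlarging $[a',b]$ to $[a,b]$ leaves its maximum risk unchanged and cannot lower that of any competitor. It is therefore the unique linear minimax rule on $[a,b]$ as well. $\square$

We now put the result in the form given in [10].

**COROLLARY 2.4** (Theorem 3.5 of [10]). Let $\alpha_*=\sqrt n/\{\sqrt n+(|c|/h)^{1/2}\}$. Under quadratic loss, the linear minimax risk equals

(i) $\min\{H(\gamma_r),\,b(1-b)\alpha_*^2/n\}$ if $b\le1/2$;

(ii) $\min\{H(\gamma_r),\,a(1-a)\alpha_*^2/n\}$ if $a\ge1/2$;

(iii) $H(\gamma_r)$ if $a<1/2<b$ and $n<(D^{-1}-1)^2$;

(iv) $1/\{4(\sqrt n+1)^2\}$ if $a<1/2<b$ and $n\ge(D^{-1}-1)^2$.

In (i) and (ii), the first entry is always strictly the smaller. In (i)–(iii), the linear minimax rule has

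$$\alpha=\frac{\gamma_r}{1+\gamma_r},\qquad \beta=m(1-\alpha)+\frac{\alpha^2(1-2m)}{2n(1-\alpha)} .$$

In (iv), it has $\alpha=\sqrt n/(\sqrt n+1)$ and $\beta=(1-\alpha)/2$.

*Proof.* We have $D\le0$ in (i) and (ii), and $0<D<1$ otherwise. Thus $D<1/(\sqrt n+1)$ exactly in cases (i)–(iii). The stated coefficients are those of $d_{\gamma_r}$ and $d_{\sqrt n}$, so only the second entries in (i) and (ii) remain to be examined.

In those cases $|c|\ge h$. For $\gamma=\alpha_*/(1-\alpha_*)$, we get $s=h/|c|\le1$, with $\mu=b$ in (i) and $\mu=a$ in (ii). By Lemma 2.1, the maximum risk of $d_\gamma$ is $R(\mu,d_\gamma)=\mu(1-\mu)\alpha_*^2/n$, which is the second entry. This rule differs from $d_{\gamma_r}$, for which $a<\mu<b$. By uniqueness, its maximum risk exceeds $H(\gamma_r)$. $\square$

**REMARK 2.5.** The rules $\delta_{\alpha_*,\,b(1-\alpha_*)}$ and $\delta_{\alpha_*,\,a(1-\alpha_*)}$ are prescribed in [10] when the second entry in (i) or (ii) gives the minimum. By Corollary 2.4, neither alternative arises.

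### *2.2 Normalized Loss*

Consider now the loss $(d-\theta)^2/\sigma(\theta)^2$, where $\sigma(\theta)=\{\theta(1-\theta)\}^{1/2}$, and denote its risk by $R^*$. At $\theta=0$ or $1$, the loss is $0$ if $d=\theta$ and infinite otherwise. The next result combines Theorems 3.8 and 3.9 of [10] (see Section 4.2).

**THEOREM 2.6.** Let $t=(b-a)/\{\sigma(a)+\sigma(b)\}$ and $\nu=a+t\sigma(a)=b-t\sigma(b)$. Under normalized loss, the linear minimax risk is $t^2/(1+nt^2)$. It is attained at $\alpha=nt^2/(1+nt^2)$, $\beta=(1-\alpha)\nu$.

*Proof.* Let $B(\theta)=\beta-(1-\alpha)\theta$ be the bias of a linear rule, and let $M$ be the supremum of $|B|/\sigma$ on $(a,b)$. By (1.1), the supremum of $R^*$ on $(a,b)$ is $\alpha^2/n+M^2$. If $M$ is finite, continuity gives

$$|1-\alpha|(b-a)=|B(a)-B(b)|\le M\{\sigma(a)+\sigma(b)\}.$$

So $M\ge|1-\alpha|t$ in all cases, and

$$\sup_\theta R^*(\theta,\delta_{\alpha,\beta})\ \ge\ \frac{\alpha^2}{n}+(1-\alpha)^2t^2\ \ge\ \frac{t^2}{1+nt^2}.$$

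The second inequality is an equality for the stated $\alpha$. The function $t\sigma(\theta)-|\theta-\nu|$ is concave and vanishes at $a$ and $b$, so it is nonnegative on $[a,b]$. For the stated rule, $B(\theta)=(1-\alpha)(\nu-\theta)$, and hence $M\le(1-\alpha)t$. Finally, this rule has zero risk at $\theta=0$ if $a=0$, since then $\nu=0$, and at $\theta=1$ if $b=1$, since then $\nu=1$. It therefore attains the bound. $\square$

## 3. DISCUSSION AND CONCLUSIONS

Under quadratic loss, the solution is governed by two conditions. The choice $\mu=m+cs$ equalizes the risks at the endpoints. The quartic equation $I(\gamma)=0$ is the linear Bayes relation $\gamma=v/w$. That relation forces $v>0$, so the required prior exists wherever the interval lies, and no division into regions is needed. The only change of regime occurs at $\gamma=\sqrt n$, where the risk of $d_\gamma$ passes from convex to concave and the rule of Hodges and Lehmann takes over.

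When $n=1$, every nonrandomized rule is linear. Theorem 2.3 then gives the minimax estimator for each interval considered here, including the intervals $[0,b]$, $0<b<1$, of [11]. For larger $n$, our results concern the linear class only. We have not revisited the results of [10] on nonlinear minimax rules or on the maximum likelihood estimator.

## 4. APPENDIX

The following comparisons with [10] are not used in the proofs above.

### *4.1 The Polynomial I*

In Section 6.3 of [10], $I$ serves as the polynomial giving the sign of $H'$. Differentiation yields

$$H'(\gamma)=\frac{2h^2}{(1+\gamma)^3}\,(K_1\gamma^4+2K_1\gamma^3+K_2\gamma-1),$$

so the intended exponent is 3.

The correction is necessary. For $n=1$ and $[a,b]=[0,1/2]$, we have $I(\gamma)=(\gamma^2+1)(\gamma^2+2\gamma-1)$. The linear minimax risk is thus $H(\sqrt2-1)=(3-2\sqrt2)/4$, in agreement with Corollary 3.6 of [10] and with [11]. With exponent 2, the root would differ from $\sqrt2-1$, the unique minimizer of $H$ on $(0,\infty)$. Both entries in Corollary 2.4(i) would then exceed the true value.

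### *4.2 The Formulas for Normalized Loss*

If $a=0$, then $t^2=b/(1-b)$ and $\nu=0$. If $b=1$, then $t^2=(1-a)/a$ and $\nu=1$. Substitution in Theorem 2.6 gives Theorem 3.8 of [10].

Otherwise, write $a=\sin^2\varphi$ and $b=\sin^2\psi$ with $0<\varphi<\psi<\pi/2$. The addition formulas give

$$t=\tan(\psi-\varphi),\qquad \nu=\frac{\sin\varphi\,\sin\psi}{\cos(\psi-\varphi)},\qquad ab=\frac{\nu^2}{1+t^2}.$$

The constants called $H$ and $m$ in Theorem 3.9 of [10] are therefore $t^2/(1+t^2)$ and $\nu^{-1}-1$. The coefficients given there become $\beta=\nu/(1+nt^2)$ and $\alpha=nt^2/(1+nt^2)$, and the risk becomes $t^2/(1+nt^2)$, as in Theorem 2.6.
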